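# On the Approximate Consistency of Ordinal Regression with Rater-Specific Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ratings from several raters are often modeled with one score per item and one vector of thresholds per rater, fitted by minimizing a convex surrogate. We compare the absolute error of this fit with OPT, the smallest error that any scores and thresholds achieve, both normalized to $[0,1]$. We assume that the rater and the item are drawn independently from finite sets, and assume nothing about the ratings. Proportional odds, the Rasch model and support vector ordinal regression can have error of order $\sqrt{\mathrm{OPT}}$. We give a convex margin-based surrogate whose error is always $O(\mathrm{OPT}\log(e/\mathrm{OPT}))$, uniformly in the numbers of raters, items and labels. This order is optimal among all-threshold surrogates whose margin function is convex and nonincreasing, with a slope that is negative at zero and vanishes at infinity.

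## 1 Introduction

Ordinal regression predicts a label on a discrete ordered scale, such as the grade of an essay or the severity of a symptom. These labels usually come from several raters, who may agree on which essay is better and still disagree on where "fair" ends and "good" begins. A standard remedy is to share a score among all raters and give each rater their own thresholds. This is the structure of Guttman scales [8], of the Rasch model [14] and of the graded response model with equal discriminations [16]. Rater-specific thresholds are also used in collaborative filtering [15].

Let $(U,X,Y)$ be a random rater, item and label, with values in finite sets $\mathcal U$, $\mathcal X$ and $[k]$, where $k\ge2$. **We assume throughout that $U$ and $X$ are independent.** This holds if every rater rates every item, or if ratings are missing completely at random. The law of $Y$ given $(U,X)$ is arbitrary.

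A *decision function* $g=(\theta,f)$ consists of thresholds $\theta_{u,i}$, $i\in[k-1]$, and scores $f(x)$. Its prediction and its *risk* are

$$h(u,x)=1+\#\{i: f(x)>\theta_{u,i}\},\qquad \mathcal R(g)=\frac{\mathbb E\,|Y-h(U,X)|}{k-1}.$$

We write $\mathrm{OPT}=\min_g\mathcal R(g)$. With a single rater, this is the Bayes risk.

Minimizing $\mathcal R$ is NP-hard already for $k=2$ [7], so one minimizes a convex *surrogate*. Pedregosa, Bach and Gramfort [12] studied the consistency of such surrogates and identified the main obstacle. Because the thresholds are shared between items, the surrogate risk cannot be minimized at each input separately. They obtained consistency under conditions on the distribution, such as constant odds ratios.

We ask what can be guaranteed without any such condition, and which surrogate gives the best guarantee. The answer has three parts.

1. The usual surrogates can have risk of order $\sqrt{\mathrm{OPT}}$ (Theorem 1).
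2. The all-threshold surrogate with a square-root tail has risk $O(\mathrm{OPT}\log(e/\mathrm{OPT}))$ (Theorem 2). This is our main result.
3. No margin function, in the sense of Section 2, removes the logarithm (Theorem 3).

The upper bound holds for any number of raters. The lower bounds use a growing number of them.

Section 2 defines the surrogates. Section 3 proves the three theorems and a finite-sample version of the second. Section 4 concludes.

### 1.1 Related work

For a single vector of thresholds, Yamasaki and Tanaka [19] continue the work of [12] and describe distributions on which threshold methods do well or badly. We know of no earlier bound for convex surrogates with rater-specific thresholds that is nearly linear in OPT for arbitrary ratings.

For $k=2$ and a complete table of ratings, minimizing $\mathcal R$ is the feedback arc set problem in a bipartite tournament. Van Zuylen [18] gives a 4-approximation by rounding a linear program. Our lower bounds therefore measure the cost of using a surrogate, and are not hardness results. In ordinary tournaments, sorting by number of wins gives a 5-approximation [3]. The inconsistency of common convex surrogates for pairwise ranking was shown in [5].

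The closest quantitative results concern halfspaces. Convex surrogates can fail completely without assumptions on the inputs [10], and the hinge loss is essentially the best of them when the benchmark is the margin error [2]. For well-behaved input distributions, the logistic loss has worst-case error of order $\sqrt{\mathrm{OPT}}$, up to logarithms [6, 9]. Convex surrogates lose an unbounded factor even for Gaussian inputs [4]. The general theory of $\mathcal H$-consistency bounds [1] involves a minimizability gap, which need not be small when parameters are shared.

We borrow two ideas. A convex loss that is unbounded below was used against label noise in [17]. The symmetrization in Lemma 3 is due to Melnikov [11] for the Cauchy kernel, and Prat [13] showed that it is positive for Riesz kernels of exponent less than one.

**Notation.** We write $[k]=\{1,\dots,k\}$ and $t_+=\max(t,0)$. The letters $c$ and $C$ denote positive absolute constants, and $c_\phi$, $C_\phi$ denote constants that depend only on $\phi$. Their values may change between lines.

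## 2 Ordinal regression models

A *margin function* is a convex nonincreasing $\phi:\mathbb R\to\mathbb R$ whose right derivative $-w$ satisfies $w(0)>0$ and $w(t)\to0$ as $t\to\infty$. We rescale $\phi$ so that $w(0)=1$. The hinge, logistic and exponential losses are examples.

Let $Z_i=1$ if $Y>i$ and $Z_i=-1$ otherwise. The *all-threshold* surrogate, which is the margin-based surrogate of [12] for the absolute error, has risk

$$\mathcal R_\phi(g)=\frac1{k-1}\sum_{i=1}^{k-1}\mathbb E\,\phi\big(Z_i\,(f(X)-\theta_{U,i})\big).$$

We do not constrain its thresholds to be ordered, since sorting them does not change the prediction.

Two other families use nondecreasing thresholds. The *immediate-threshold* surrogate keeps only the terms $i=Y-1$ and $i=Y$. The *cumulative link* surrogate is the negative log-likelihood of the model $P(Y\le i\mid u,x)=F(\theta_{u,i}-f(x))$. Logistic $F$ gives proportional odds, which is the Rasch model when $k=2$. Gaussian $F$ gives the probit model.

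We propose the all-threshold surrogate with the *square-root* margin function

$$\phi(t)=\begin{cases}-t,&t\le0,\\ 2-2\sqrt{1+t},&t>0,\end{cases}\qquad w(t)=\frac1{\sqrt{1+t_+}}.\tag{1}$$

It is convex, differentiable and 1-Lipschitz. Table 1 summarizes our results.

Table 1: Worst-case risk of a minimizer when $\mathrm{OPT}\le\varepsilon$. Lower bounds hold along a sequence $\varepsilon\to0$.

| Surrogate | Risk |
|---|---|
| All-threshold, hinge or logistic | $\Theta(\sqrt\varepsilon)$ |
| All-threshold, exponential | $\Omega(\sqrt\varepsilon)$ |
| Immediate-threshold, these three losses | $\Omega(\sqrt\varepsilon)$ |
| Proportional odds, probit | $\Omega(\sqrt\varepsilon)$ |
| All-threshold, any margin function | $\Omega(\varepsilon\log(1/\varepsilon))$ |
| All-threshold, square-root | $O(\varepsilon\log(1/\varepsilon))$ |

## 3 Approximate Consistency of Surrogate Loss Functions

### 3.1 Minimizers as balanced flows

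Call each pair $a=(u,i)$ a *row*, with mass $\rho_a=P(U=u)/(k-1)$ and *potential* $s_a=\theta_{u,i}$. Call each item $b=x$ a *column*, with mass $\kappa_b=P(X=x)$ and potential $s_b=f(x)$. Rows and columns are *vertices*, and we discard those of mass zero.

Draw $i$ uniformly from $[k-1]$. Then $((U,i),X)$ has law $\rho\times\kappa$. We view the observation as an *arc*, directed from the row to the column if $Z_i=1$ and in the opposite direction otherwise. Its *margin* is the potential of its head minus that of its tail.

The function $g$ predicts the direction $a\to b$ exactly when $s_b>s_a$. The risk $\mathcal R(g)$ is at most the probability of predicting the wrong direction, with equality when the thresholds are sorted.

Let each arc carry a *flow* equal to its probability times $w(\text{margin})$. The vector of net outflows at the vertices is a subgradient of $\mathcal R_\phi$. Thus $g$ is a minimizer whenever the flow is *balanced*, meaning that all net outflows vanish.

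Fix a minimizer of $\mathcal R$ with sorted thresholds. Order the vertices by its potentials, with columns before rows in case of a tie, and call the resulting total order $\prec$. An arc points backward for $\prec$ with probability OPT. Conversely, every total order is realized by some potentials, so the probability of a backward arc is at least OPT for every total order.

The next lemma reduces lower bounds to two labels.

**Lemma 1.** *Let $g$ minimize $\mathcal R_\phi$ for a distribution with two labels. Rename the labels $1$ and $k$, and repeat each threshold $k-1$ times. The result minimizes the all-threshold and immediate-threshold risks. It also minimizes the cumulative link risk if $\phi=-\log F$ with $F$ logistic or Gaussian. Its risk is unchanged, and OPT does not increase.*

*Proof.* For the all-threshold surrogate, the flow remains balanced. For the others, the two labels have losses proportional to $\phi(\theta_{u,1}-f(x))$ and $\phi(f(x)-\theta_{u,k-1})$. The latter is at least $\phi(f(x)-\theta_{u,1})$, with equality when the thresholds coincide. Finally, repeating the thresholds preserves the risk of every decision function. □

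The errors in our lower bounds occur at ties $f(x)=\theta_{u,i}$. Reversing all arcs and negating the potentials handles the opposite tie-breaking rule. Breaking ties by a fair coin changes the bounds by at most a factor of two.

### 3.2 Limits of the usual surrogates

**Theorem 1.** *Let $\phi$ be a margin function and $k\ge2$.*

*(i) Suppose $\int_0^\infty t\,w(t)\,dt<\infty$. For arbitrarily small $\varepsilon>0$, there is a distribution with $\mathrm{OPT}\le\varepsilon$ for which a minimizer of $\mathcal R_\phi$ has risk at least $c_\phi\sqrt\varepsilon$. The same holds for the immediate-threshold surrogate, proportional odds and probit.*

*(ii) If $w$ is bounded, every minimizer of $\mathcal R_\phi$ has risk at most $C_\phi\sqrt{\mathrm{OPT}}$.*

*Proof.* (i) By Lemma 1 we may take $k=2$. Since $w$ is right-continuous, with $w(0)=1$ and limit zero, there is $\Delta>0$ with $w(\Delta)>w(3\Delta)$. Put

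$$w_l=w(l\Delta),\qquad \mu=\sum_{j\ge0}(w_{4j+1}-w_{4j+3})\in(0,1].$$

At each site $z\in\mathbb Z$, place a row and a column of potential $z\Delta$. Their masses are $(1,0)$, $(\mu,\mu)$, $(0,1)$, $(\mu,\mu)$ for $z\equiv0,1,2,3\pmod 4$. Arcs between different sites point to the right. Within a site, the arc leaves the column if $z\equiv1$ and leaves the row if $z\equiv3$.

This infinite system is balanced. At even sites this follows by symmetry. At $z\equiv1$, the other sites give the row a net outflow of $\mu$ per unit mass, and the column an equal net inflow. The internal arc cancels both. The case $z\equiv3$ is the mirror image.

Now keep only the sites $0,\dots,L-1$, where $L=4n$. For a row and a column at distance $l\ge1$, reverse the arc with probability

$$\beta_l=\frac{\gamma_l}{w_l+w_{-l}},\qquad \gamma_l=\sum_{j\ge1}(w_{jL-l}-w_{jL+l}).$$

Monotonicity gives $0\le\gamma_l\le w_{L-l}+w_{2L-l}$. Since $w_{2L-l}\le w_l$ and $w_{L-l}\le1\le w_{-l}$, we have $\beta_l\le\min(1,2w_{L-l})$.

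The net flow on such a pair is now $w_l-\gamma_l$ per unit mass. In the infinite system, this is the net flow from the left vertex to all translates of the right one by multiples of $L$. For a pair within one site, the nonzero translates cancel. So the finite system is balanced, and after normalizing the masses its potentials minimize $\mathcal R_\phi$.

The total mass of pairs is between $n^2$ and $9n^2$. The reversed arcs have mass at most $4\sum_{j\ge1}jw_j\le C_\phi$, and the other arcs follow a total order. Hence $\mathrm{OPT}\le\varepsilon:=C_\phi/n^2$. The $n$ internal arcs at sites $z\equiv3$ are mispredicted, so $\mathcal R\ge\mu^2/(9n)$.

(ii) At a minimizer, some choice of subgradients gives a balanced flow. Per unit probability, each arc carries between $0$ and $\Lambda=\sup w$, and at least $1$ if its margin is nonpositive. Cut the order $\prec$ at any point. The backward flow across the cut is at most $\Lambda\,\mathrm{OPT}$. By balance, the forward arcs that cross it with nonpositive margin have probability at most $\Lambda\,\mathrm{OPT}$.

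Fix $\tau>0$, and cut before and after each vertex at which the cumulative vertex mass reaches a new multiple of $\tau$. This makes at most $4/\tau$ cuts. The pairs that cross no cut have mass at most $\tau$. Thus $\mathcal R\le\mathrm{OPT}+\tau+4\Lambda\,\mathrm{OPT}/\tau$, and we optimize over $\tau$. □

### 3.3 Approximate consistency of the square-root surrogate

Throughout this subsection, $\phi$ is given by (1).

**Theorem 2.** *For every distribution with $U$ and $X$ independent, every decision function $g$ and every $\varepsilon\in(0,1]$,*

$$\mathrm{OPT}+\|\nabla\mathcal R_\phi(g)\|_1\le\varepsilon\quad\Longrightarrow\quad\mathcal R(g)\le C\,\varepsilon\log(e/\varepsilon).$$

*The constant $C$ does not depend on $k$, $|\mathcal U|$ or $|\mathcal X|$.*

The gradient term vanishes at a minimizer. A minimizer exists if, for example, all conditional label probabilities are positive. Section 3.5 shows that the gradient can always be made small.

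We study the flow that the potentials of $g$ would produce if all arcs pointed forward. For any two vertices $v\prec v'$, including two rows, put

$$W(v,v')=W(v',v)=w(s_{v'}-s_v),\qquad K(v,v')=-K(v',v)=W(v,v'),$$

and let $K(v,v)=0$. The *imbalances* are

$$d(a)=\sum_b\kappa_bK(a,b),\qquad d(b)=\sum_a\rho_aK(b,a),\qquad D=\sum_a\rho_a|d(a)|+\sum_b\kappa_b|d(b)|.$$

Reversing an arc changes the net outflow at each of its endpoints by at most twice its probability. Also, $W(a,b)=1$ whenever $g$ disagrees with $\prec$ on $(a,b)$. Therefore

$$D\le\|\nabla\mathcal R_\phi(g)\|_1+4\,\mathrm{OPT},\qquad \mathcal R(g)\le\mathrm{OPT}+(\rho\times\kappa)\{W=1\}.\tag{2}$$

We first put the potentials in a convenient form.

**Lemma 2.** *Suppose $D\le\delta$, where $\delta\in(0,1]$. There are new potentials such that:*

- *they are nondecreasing along $\prec$ among the rows, and also among the columns;*
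- *$|d(a)|\le\delta^2$ for every row, and $\sum_b\kappa_b|d(b)|\le4\delta$;*
- *$W$ changes by at most $5\delta$ in $L^1(\rho\times\kappa)$.*

*Proof.* Hold the rows fixed, and let $d(b;t)$ be the imbalance of the column $b$ when its potential is $t$. Each term $K(b,a)$ is continuous and nondecreasing in $t$. The limits of $d(b;t)$ at $-\infty$ and $+\infty$ are nonpositive and nonnegative, respectively. Choose $B$ with $d(b;-B)\le\delta^2$ and $d(b;B)\ge-\delta^2$ for all $b$.

Move $b$ to the least $t\in[-B,B]$ with $d(b;t)\ge0$, or to $B$ if there is none. Now $|d(b)|\le\delta^2$. If $b\prec b'$, then $d(b;t)\ge d(b';t)$ for all $t$, so the columns are now sorted.

All terms of $d(b;t)$ move in the same direction. Hence the $L^1$ change of $W$ is at most $\delta^2$ plus the old value of $\sum_b\kappa_b|d(b)|$. The sum $\sum_a\rho_a|d(a)|$ grows by at most this amount, so it is now at most $\delta+\delta^2$.

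Next apply the same operation to the rows. It changes $W$ by at most $\delta+2\delta^2$, and leaves $\sum_b\kappa_b|d(b)|\le\delta+3\delta^2$. □

The next lemma is where the slow decay of $w$ is used.

**Lemma 3.** *For the potentials of Lemma 2 and every row $a$,*

$$\frac14\sum_{a',b}\rho_{a'}\kappa_b\min\{W(a,b),W(a',b)\}^2\ \le\ M(a):=2\delta^2+\sum_b\kappa_b|d(b)|\,W(a,b).$$

*Proof.* Consider the expression

$$Q=K(a,a')K(a,b)+K(a',a)K(a',b)+K(b,a)K(b,a'),$$

which is symmetric in the three vertices. Summing against $\rho_{a'}\kappa_b$ gives

$$d(a)\sum_{a'}\rho_{a'}K(a,a')+\sum_{a'}\rho_{a'}K(a',a)d(a')+\sum_b\kappa_bK(b,a)d(b)\le M(a).$$

It remains to show that $Q\ge\frac14\min\{W(a,b),W(a',b)\}^2$. If $a'=a$, then $Q=W(a,b)^2$.

Otherwise, list the three vertices as $v_1\prec v_2\prec v_3$. Let $x,y,z$ be the reciprocals of $W(v_1,v_2)$, $W(v_2,v_3)$ and $W(v_1,v_3)$. Then

$$Q=\frac{x+y-z}{xyz}.$$

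Margins add, so (1) gives $z^2\le x^2+y^2$. By symmetry assume $x\ge y$. Then $z\le x+y/2$, and hence $Q\ge1/(2xz)$. Let $t$ be the median of $x,y,z$.

- If $z\ge x$, then $t=x$ and $z\le2t$, so $Q\ge1/(4t^2)$.
- If $z<x\le2t$, then $z\le t$, so $Q\ge1/(4t^2)$.
- If $x>2t$, then $y,z\le t$ and $x+y-z\ge x/2$, so $Q\ge1/(2t^2)$.

The larger of any two of $x,y,z$ is at least $t$, which proves the claim. □

*Proof of Theorem 2.* We may assume $\delta:=4\varepsilon\le1$. By (2), $D\le\delta$. Pass to the potentials of Lemma 2, and define

$$J_b=\{a:W(a,b)\ge\tfrac12\},\qquad \ell_b=\rho(J_b),\qquad \mathcal B=\{b:\ell_b\ge\delta\}.$$

The pairs on which $W$ fell from $1$ to below $\frac12$ have mass at most $10\delta$. Hence

$$\mathcal R(g)\le\mathrm{OPT}+11\delta+\sum_{b\in\mathcal B}\kappa_b\ell_b.\tag{3}$$

Since the rows are sorted, $W(\cdot,b)$ is nondecreasing on the rows before $b$ and nonincreasing on the rows after $b$. In particular, $J_b$ is an interval of rows.

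*Step 1: two estimates.* For a set $S$ of rows and a set $T\subset\mathcal B$, put

$$m_T(a)=\kappa\{b\in T:a\in J_b\},\qquad \sigma(S,T)=\sum_{a\in S}\rho_a\frac{m_T(a)}{M(a)}.$$

Keeping the terms of Lemma 3 with $a,a'\in J_b$ gives

$$\sum_{b:\,a\in J_b}\kappa_b\ell_b\le16M(a).\tag{4}$$

By Cauchy–Schwarz and (4), $m_T(a)^2\le16M(a)\sum_{b\in T:\,a\in J_b}\kappa_b/\ell_b$. Therefore $\sum_a\rho_am_T(a)^2/M(a)\le16\kappa(T)$. A second use of Cauchy–Schwarz gives

$$\sigma(S,T)^2\le16\,\kappa(T)\sum_{a\in S}\frac{\rho_a}{M(a)}\le\frac{8}{\delta^2}.\tag{5}$$

Suppose next that all the intervals $J_b$, $b\in T$, contain a common row $a_0$. If $a\in J_b$, then $\ell_b\ge\max(\delta,\rho[a_0,a])$, where $[a_0,a]$ is the closed interval of rows between $a_0$ and $a$. By (4), $m_T(a)/M(a)\le16/\max(\delta,\rho[a_0,a])$. Summing on both sides of $a_0$,

$$\sigma(S,T)\le32\int_0^1\frac{dx}{\max(\delta,x)}=32\log(e/\delta).\tag{6}$$

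*Step 2: the influence of one column.* We show that every column $b_0$ satisfies

$$\sum_a\rho_a\frac{m_{\mathcal B}(a)}{M(a)}\,W(a,b_0)\le C\log(e/\delta).\tag{7}$$

Partition the rows into intervals. Level $0$ consists of $J_{b_0}$. Level $j\ge1$ consists of the two intervals, one on each side of $b_0$, on which $2^{-j-1}\le W(a,b_0)<2^{-j}$.

Let $S$ be a nonempty interval of level $j$, with first and last rows $a^-$ and $a^+$. By (6), the columns for which $J_b$ contains $a^-$ or $a^+$ contribute at most $64\log(e/\delta)$ to $\sigma(S,\mathcal B)$. Let $T$ consist of the other columns of $\mathcal B$ for which $J_b$ meets $S$.

If $j=0$, then $T$ is empty. Indeed, let $b\succeq b_0$ and $a\in J_b\cap S$. If $a^+\prec b$, then $W(a^+,b)\ge W(a,b)$. If $a^+\succ b$, then $W(a^+,b)\ge W(a^+,b_0)$, because the columns are sorted. In both cases $a^+\in J_b$. Likewise, $b\preceq b_0$ gives $a^-\in J_b$.

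Now let $j\ge1$ and $b\in T$. The interval $J_b$ lies strictly between $a^-$ and $a^+$, so the monotonicity of $W(\cdot,b)$ forces $a^-\prec b\prec a^+$. Since $W(a^\pm,b)<\frac12$, we get $s_{a^-}<s_b<s_{a^+}$.

The margins between $b_0$ and the rows of $S$ lie in $(0,4^{j+1}-1]$. Hence $s_{a^+}-s_{a^-}\le4^{j+1}-1$, and $W\ge2^{-j-1}$ on $S\times T$. Lemma 3 then gives

$$M(a)\ge4^{-j-2}\rho(S)\kappa(T)\qquad\text{for all }a\in S.$$

By (5), $\sigma(S,T)\le\min(16\cdot2^j,\,3/\delta)$. The left side of (7) is thus at most

$$2\sum_{j\ge0}2^{-j}\Big(64\log(e/\delta)+\min(16\cdot2^j,\,3/\delta)\Big)\le C\log(e/\delta).$$

*Step 3: conclusion.* Expand $M(a)$ by its definition, and apply (5), (7) and Lemma 2:

$$\sum_{b\in\mathcal B}\kappa_b\ell_b=\sum_a\rho_a\frac{m_{\mathcal B}(a)}{M(a)}M(a)\le2\delta^2\cdot\frac3\delta+4\delta\cdot C\log(e/\delta).$$

Together with (3), this proves the theorem. □

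### 3.4 Optimality among margin-based models

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every margin function $\phi$, every $k\ge2$ and arbitrarily small $\varepsilon>0$, there is a distribution with $U$ and $X$ independent and $\mathrm{OPT}\le\varepsilon$ for which a minimizer of $\mathcal R_\phi$ has risk at least $c\,\varepsilon\log(e/\varepsilon)$.*

In the construction, a small amount of noise between the two ends of the order drives a flow through a long chain of tied pairs. Their masses depend on $\phi$, and we obtain them as a fixed point.

*Proof.* By Lemma 1 we may take $k=2$. We assume that $\phi$ is differentiable, and remove this assumption in the appendix.

*Step 1: the masses.* Fix a large $n$ and put $\eta=1/n$. Each site $i\in\{0,\dots,n+1\}$ holds a row of mass $r_i$ and a column of mass $c_i$, with a common potential $s_i$. Given $q\in[\eta,2]^n$, let $m_i=\sqrt{q_i}$ and

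$$(r_0,c_0)=(0,3),\qquad (r_i,c_i)=(m_ii^{1/4},\,m_ii^{-1/4})\ \text{ for } i\in[n],\qquad (r_{n+1},c_{n+1})=(3n^{3/4},0).$$

Note that $c_ir_j\ge r_ic_j$ whenever $i<j$. Let $s$ minimize

$$G_q(s)=\sum_{i<j}(r_ic_j+c_ir_j)\,\phi(s_j-s_i)+s_{n+1}-s_0.$$

For $i<j$, put $W_{ij}=W_{ji}=w(s_j-s_i)$ and $F_{ij}=(r_ic_j+c_ir_j)W_{ij}$. The appendix shows that a minimizer exists and that the $W_{ij}$ are well-defined continuous functions of $q$.

Stationarity says that $F$ is a nonnegative unit flow from $0$ to $n+1$. It has no cycles, so at most one unit passes through any site. Therefore

$$q\ \longmapsto\ \Big(\eta+\frac12\sum_{j\ne i}W_{ij}\,|r_ic_j-c_ir_j|\Big)_{i\in[n]}\tag{8}$$

maps $[\eta,2]^n$ continuously into itself. By Brouwer's theorem it has a fixed point $q$, which we use from now on. Put $E=\sum_iq_i$.

*Step 2: the labels.* For $i\in[n]$, let

$$A_i=\sum_{j>i}W_{ij}c_j-\sum_{j<i}W_{ij}c_j,\qquad B_i=\sum_{j>i}W_{ij}r_j-\sum_{j<i}W_{ij}r_j.$$

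Stationarity gives $r_iA_i+c_iB_i=0$, and (8) gives $c_iB_i-r_iA_i=2(q_i-\eta)$. Hence

$$-r_iA_i=c_iB_i=q_i-\eta.\tag{9}$$

Direct the arcs between different sites toward the larger index, and the arc within each site from the row to the column. Then add two kinds of noise.

- Reverse the arc within site $i$ with probability $\eta/(2q_i)$. This pair has mass $q_i$, so its net flow becomes $q_i-\eta$.
- Reverse a mass $1/(w(t)+w(-t))\le1$ of the arc from site $0$ to site $n+1$, where $t=s_{n+1}-s_0$. This lowers its net flow by one.

By (9), every vertex is now balanced. So $s$ minimizes $\mathcal R_\phi$ once the masses are normalized.

The total mass $V=(\sum r_i)(\sum c_i)$ satisfies $9n^{3/4}\le V\le Cn^2$. The reversed arcs have mass at most $3/2$, and the unreversed arcs within the sites are mispredicted. Thus

$$\mathrm{OPT}\le\varepsilon:=\frac3{2V},\qquad\mathcal R\ge\frac{E-1/2}{V}.\tag{10}$$

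It remains to prove that $E\ge c\log n$.

*Step 3: the potentials increase.* Suppose $s_{i+1}\le s_i$ with $1\le i<n$. Then $W_{i,i+1}\ge1$, and comparing term by term gives $A_i-A_{i+1}\ge c_i+c_{i+1}$. But (9) gives $A_i\le0$ and $A_{i+1}>-c_{i+1}$, a contradiction.

If $s_1\le s_0$, then (8) gives $2m_1^2\ge3m_1$, which contradicts $q_1\le2$. The same argument gives $s_n<s_{n+1}$.

*Step 4: long arcs are weak.* We claim that

$$W_{ij}\le C/j\qquad\text{whenever } i<j \text{ and } 8i\le j.\tag{11}$$

For $j<8$, use $W_{ij}\le1$. Otherwise, let $I$ and $J$ be the sets of integers in $[j/8,j/4]$ and $[j/2,j)$. For $i'\in I$ and $j'\in J$, Step 3 gives $W_{i'j'}\ge W_{ij}$. Also $|r_{i'}c_{j'}-c_{i'}r_{j'}|\ge c\,m_{i'}m_{j'}$, since $j'\ge2i'$. By (8),

$$m_{i'}\ge cW_{ij}\sum_{l\in J}m_l,\qquad m_{j'}\ge cW_{ij}\sum_{l\in I}m_l.$$

Sum these over $I$ and $J$ respectively, and multiply the results. We obtain $c^2W_{ij}^2|I||J|\le1$, which is (11).

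*Step 5: counting.* Put $\pi_0=0$, $\pi_i=\log i$ for $i\in[n]$, and $\pi_{n+1}=\log n$. Since $F$ is a unit flow,

$$\log n=\sum_{i<j}F_{ij}(\pi_j-\pi_i).$$

We split this sum into five parts.

- For $i,j\in[n]$ with $j<8i$, each term is at most $CW_{ij}|r_ic_j-c_ir_j|$. By (8), these terms sum to at most $CE$.
- For $i,j\in[n]$ with $j\ge8i$, each term is at most $Cm_im_j\,i^{-1/3}j^{-2/3}$, by (11). The inequality $2m_im_j\le q_i\sqrt{i/j}+q_j\sqrt{j/i}$ bounds their sum by $CE$.
- The terms with $i=0$ and $j\le n$ sum to at most $C\sum_jm_jj^{-3/4}\log j\le C\sqrt E$.
- The terms with $j=n+1$ and $8i>n+1$ sum to at most $\log8$.
- The remaining terms with $j=n+1$ sum to at most $Cn^{-1/4}\big(\log n+\sum_im_ii^{-1/4}\log(n/i)\big)\le C(1+\sqrt E)$.

So $\log n\le C(1+E)$. For large $n$, (10) gives $\mathcal R\ge c\,\varepsilon\log(e/\varepsilon)$, and $\varepsilon\to0$ as $n\to\infty$. □

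### 3.5 Learning from a sample

Let $\phi$ again be given by (1). Let $\widehat{\mathcal R}_\phi$ be the empirical surrogate risk on $n$ independent ratings, and let $N=(k-1)|\mathcal U|+|\mathcal X|$ be the number of parameters.

**Corollary 1.** *Let $\beta\in(0,1)$. With probability at least $1-\beta$, every decision function $g$ satisfies $\mathcal R(g)\le C\varepsilon\log(e/\varepsilon)$, where*

$$\varepsilon=\min\Big\{1,\ \mathrm{OPT}+\|\nabla\widehat{\mathcal R}_\phi(g)\|_1+\sqrt{\big(N\log N+\log(1/\beta)\big)/n}\Big\}.$$

*Among the first $T$ iterates of gradient descent from zero with step size one, some iterate has $\|\nabla\widehat{\mathcal R}_\phi\|_1\le\sqrt{6N}\,T^{-1/4}$.*

*Proof.* For $\pi\in\{\pm1\}^N$, the product $\langle\pi,\nabla\mathcal R_\phi(g)\rangle$ is the expectation of

$$\frac1{k-1}\sum_iZ_i\,w\big(Z_i(f(X)-\theta_{U,i})\big)(\pi_{U,i}-\pi_X).$$

The function $w$ is an average of indicators $\mathbf 1\{\cdot\le\tau\}$. When $w$ is replaced by one such indicator, the expression is determined by $\pi$ and two total orders of the vertices. This gives at most $2^N(N!)^2$ functions with values in $[-2,2]$. By Hoeffding's inequality and a union bound, $\sup_g\|\nabla\mathcal R_\phi(g)-\nabla\widehat{\mathcal R}_\phi(g)\|_1$ is at most $C$ times the square root in the statement. Now apply Theorem 2.

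The gradient of $\widehat{\mathcal R}_\phi$ is 1-Lipschitz in the Euclidean norm, and its entries lie in $[-1,1]$. After $T$ steps all margins are at most $2T$, so the objective has fallen by at most $2\sqrt{2T}$. Each step lowers it by at least $\frac12\|\nabla\widehat{\mathcal R}_\phi\|_2^2$. Hence some iterate has $\|\nabla\widehat{\mathcal R}_\phi\|_2^2\le6/\sqrt T$. □

## 4 Conclusion

When raters and items are independent, the best worst-case risk of an all-threshold surrogate built on a margin function has order $\mathrm{OPT}\log(e/\mathrm{OPT})$. The square-root function attains this order, while the hinge and logistic losses attain only $\sqrt{\mathrm{OPT}}$. Without shared parameters, consistency is governed by the slope of $\phi$ at zero [12]. With shared scores and thresholds, the guarantee also depends on its tail.

Some assumption on who rates what is necessary. Take $k=2$ and let the observations be uniform on a directed cycle through $n\ge2$ rows and $n$ columns. Constant potentials then minimize $\mathcal R_\phi$ for every $\phi$ and have risk $1/2$, although $\mathrm{OPT}=1/(2n)$.

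Theorem 3 does not cover surrogates that treat the two sides of a threshold differently, and we do not know whether they can remove the logarithm. We have not optimized the constants or evaluated the square-root surrogate on data.

## Appendix

We complete two points in the proof of Theorem 3. The integer $n$ is fixed, and we normalize $s_0=0$.

**Existence and continuity of $W_{ij}$.** For every $\lambda>0$, the function $\phi(t)-(-t)_++\lambda|t|$ is bounded below. This follows from convexity for $t\le0$, and from $w(t)\to0$ for $t\ge0$.

The coefficients of $G_q$ are bounded above and away from zero, uniformly in $q$. The coefficient of the pair $(0,n+1)$ is at least $2$, and $2(-s_{n+1})_++s_{n+1}=|s_{n+1}|$. Moreover,

$$|s_i|\le(-s_i)_++(s_i-s_{n+1})_++|s_{n+1}|.$$

Taking $\lambda$ small shows that $G_q(s)\to\infty$ as $\|s\|\to\infty$, uniformly in $q$. So minimizers exist and lie in a fixed compact set.

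On the segment between two minimizers, $G_q$ is constant, so each of its convex terms is affine. Since $\phi$ is differentiable, $W_{ij}$ has the same value at both ends. Finally, $w$ is continuous, and if $q$ converges then every limit point of the corresponding minimizers minimizes the limiting function. Hence $W_{ij}$ is continuous in $q$.

**Nondifferentiable margin functions.** Let $\phi_\nu(t)=\nu^{-1}\int_t^{t+\nu}\phi$. These are differentiable margin functions that converge to $\phi$ locally uniformly as $\nu\to0$. Their slopes satisfy $w_\nu\le w$ and $w_\nu(0)\to1$.

Apply the construction to $\phi_\nu/w_\nu(0)$. The masses and label probabilities lie in a compact set. One unit of flow crosses each gap between consecutive sites, so

$$w_\nu(0)\le V\,w(s_{i+1}-s_i).$$

Since $w(t)\to0$, this bounds the potentials. Pass to a convergent subsequence. The limiting potentials minimize $\mathcal R_\phi$ for the limiting distribution, and the row and column of each site remain tied. Both (10) and $\log n\le C(1+E)$ hold in the limit. □
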